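# Feature Leakage and Feature Purification in Adversarially-Trained Max-Margin Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A saliency map is useful only if it points to the feature that is present in the given input. Shah, Jain and Netrapalli (2021) showed that max-margin two-layer ReLU networks fail this test on a simple dataset: the gradient is equally large on all $k$ features that could have carried the label. They left the effect of adversarial training open, and conjectured that the robust max-margin network devotes each neuron to a single feature. We decide this conjecture for large $k$. It is false for $\ell_p$-attacks with $p<\infty$, at every fixed budget that permits robust classification. For $\ell_\infty$-attacks with budget in $[1/3,1/2)$, a network of the conjectured form is the unique maximizer. We then show that the leakage disappears long before neurons specialize. As the budget vanishes at suitable rates, the neurons of every maximizer become dense and two-valued, with values determined by the golden ratio. For $p>2$, the first-order term in the budget selects those networks of this type whose gradient singles out the correct feature.

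## 1 Introduction

Input gradients are a common explanation of a network's prediction, and those of adversarially-trained networks look much more informative than those of naturally-trained ones (Tsipras et al., 2019). Shah et al. (2021) identified a precise defect of natural training, which they called *feature leakage*: the gradient at one input highlights features that matter only for other inputs. They proved this for a max-margin two-layer network on data where the label is carried by one of $k$ coordinates, chosen at random.

In their experiments, adversarial training removes the leakage. They could not compute the robust max-margin network, even for the simplest version of their data. Their Conjecture 1 proposes an explicit one, in which every neuron reads a single coordinate, and their Lemma 1 deduces that its gradients are faithful. This agrees with a widespread explanation of robust saliency, namely that **adversarial training purifies neurons** (Allen-Zhu and Li, 2021).

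In this paper, we determine when the conjecture holds, and we show that faithful gradients do not require pure neurons. Our starting point is an idea of Lunk et al. (2026). They treat a small attack as a nonlocal total variation penalty competing with the Barron norm. After subtracting the limiting optimal value and dividing by the budget, they find a functional that *selects* among otherwise equally good networks. We apply this to the margin problem, with the dimension growing as the budget shrinks. At leading order, the data points lie exactly on kinks of the optimal network, so its saliency maps are undetermined. The first-order term decides on which side of the kinks the data fall.

The paper makes two contributions.

- Theorem 1 gives the order of the robust margin for every $p$. Pure networks miss it by a power of $k$ whenever $p<\infty$. For $p=\infty$ and large budgets, the theorem computes the maximizer exactly, and it is pure.
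- Theorem 2 describes all maximizers for vanishing budgets. Their neurons mix all features, and yet their gradients do not leak.

## 2 Setting

**Data.** Let $k\ge2$. The data are the $2k$ pairs $(ye_i,y)$ with $i\in[k]$ and $y\in\{\pm1\}$. We call $i$ the *signal coordinate* of the input $ye_i\in\mathbb R^k$. This is the case of the conjecture, with blocks of size one and no noise.

The inputs of Shah et al. have $k$ further coordinates that always vanish. Deleting the weights on these coordinates lowers the cost defined below and does not lower the margin, so we omit them.

**Two-Layer Neural Networks.** Let $\sigma(t)=\max\{t,0\}$. For a signed measure $\nu$ on $\mathbb R^k\times\mathbb R$, put
$$
f_\nu(x)=\int\sigma(w\cdot x+b)\,d\nu,\qquad R(\nu)=\int\sqrt{\|w\|_2^2+b^2}\;d|\nu| .
$$
The Barron cost $R$ is the weight decay penalty, biases included, after optimal rescaling of each neuron. By homogeneity we may move $\nu$ to the unit sphere, and we always do so for maximizers.

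The saliency map is $\nabla f_\nu(x)=\int w\,\sigma'(w\cdot x+b)\,d\nu$, with any fixed convention $\sigma'(0)\in[0,1]$. We call a network *pure* if $|\nu|$-almost every $w$ has at most one nonzero entry. We write
$$
S_\theta(u)=\sigma(u-\theta)-\sigma(-u-\theta),\qquad\theta\ge0,
$$
for the soft threshold.

**Key optimization problem.** For $p\in[1,\infty]$ and a budget $\varepsilon\ge0$, we study
$$
\gamma=\max_{R(\nu)\le1}m_\varepsilon(f_\nu),\qquad m_\varepsilon(f)=\min_{i,y}\ \inf_{\|\delta\|_p\le\varepsilon}y\,f(ye_i+\delta).\tag{1}
$$
Up to a factor $2$ in the normalization, this is how Shah et al. model converged adversarial training, following Chizat and Bach (2020). Maximizers exist by weak-\* compactness. The balls around $e_1$ and $-e_2$ meet when $\varepsilon\ge2^{1/p-1}$, so only smaller budgets are of interest.

Since $m_\varepsilon$ is concave, averaging a maximizer over coordinate permutations and over $f\mapsto-f(-\,\cdot)$ gives another one. We call such maximizers *symmetric*.

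**Total Variation Regularization.** For symmetric $f$ we have $m_\varepsilon(f)=m_0(f)-\varepsilon\,\mathrm{TV}_\varepsilon(f)$, where
$$
\mathrm{TV}_\varepsilon(f)=\frac1{2k\varepsilon}\sum_{i,y}\Big(yf(ye_i)-\inf_{\|\delta\|_p\le\varepsilon}yf(ye_i+\delta)\Big)
$$
is the empirical nonlocal total variation used by Lunk et al. In high dimension its strength depends on two numbers,
$$
T=\varepsilon k^{1-1/p},\qquad \rho=\varepsilon k^{\max\{0,\,1/2-1/p\}} .
$$
Here $T$ is $\varepsilon$ times the dual norm of $\mathbf 1=(1,\dots,1)$, so it is the penalty paid by a fully leaking gradient. The number $\rho$ is the Euclidean radius of the attack ball.

## 3 Main Results

Our first result decides the conjecture.

**Theorem 1.**

*(a) Let $p\in[1,\infty]$ and $\bar\varepsilon<2^{1/p-1}$. There are $c,C>0$, depending only on $p$ and $\bar\varepsilon$, such that for all $k\ge2$ and $\varepsilon\le\bar\varepsilon$,*
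$$
\frac{c}{(1+\rho)\sqrt k}\le\gamma\le\frac{C}{(1+\rho)\sqrt k}.
$$
*Pure networks of cost one have margin at most $1/k$. If $p<\infty$, they therefore miss the optimum by a factor of order at least $k^{\min\{1/2,\,1/p\}}$, and no maximizer is pure for large $k$.*

*(b) There is an absolute constant $C$ with the following property. If $p=\infty$, $1/3\le\varepsilon<1/2$ and $k\ge C(1-2\varepsilon)^{-2}$, then the unique maximizer and its margin are*
$$
f(x)=\frac1{2k\sqrt{1+\varepsilon^2}}\sum_{j=1}^kS_\varepsilon(x_j),\qquad\gamma=\frac{1-2\varepsilon}{2k\sqrt{1+\varepsilon^2}} .
$$
*In particular, $\nabla f(\pm e_i)$ is a positive multiple of $e_i$.*

To describe the impure maximizers, let $\varphi=(1+\sqrt5)/2$ and set
$$
\alpha=\varphi^{3/2},\quad\beta=\varphi^{-3/2},\quad q=\frac1{1+\varphi^3},\quad\lambda=q(\alpha-\beta)=\varphi^{-5/2},\quad\tau=\frac q{1-q}=\varphi^{-3}.
$$
Let $G$ equal $\alpha$ with probability $q\approx0.19$ and $-\beta$ otherwise. Then $\mathbb EG=0$ and $\mathbb EG^2=1$. For a standard Gaussian $N$, put
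$$
J(t)=\tau t+\mathbb E\,\sigma(-t-N).
$$
This strictly convex function is minimal at the point $t_0$ with $\mathbb P(N>t_0)=\tau$. Since $\tau<1/2$, we have $t_0>0$. Let $\kappa=(1-q)J(t_0)\approx0.249$.

**Theorem 2.** *Fix $p\in(1,\infty]$. Let $k\to\infty$ with budgets such that $T\to\infty$ and $\rho\to0$. For each $k$, let $f=f_\nu$ be any maximizer of (1).*

*(i) Margin. We have $2\sqrt k\,\gamma\to\lambda$. If $p>2$, then $2\sqrt k\,\gamma=\lambda-\kappa\rho+o(\rho)$.*

*(ii) Neurons. Draw $(w,b)$ from $|\nu|$. Then, in probability, $\sqrt k|b|\to\beta$, and the empirical law of the entries of one of the vectors $\pm\sqrt k\,w$ converges to the law of $G$ in the Wasserstein distance $W_2$.*

*(iii) No leakage. We have $\sup_x\frac1k\|\nabla f(x)\|_1=o(\gamma)$.*

*(iv) Signal. For every fixed $t\in(\tau,1)$,*
$$
\frac1k\sum_{i=1}^k\left|\frac{\partial_if(te_i)+\partial_if(-te_i)}{2\gamma}-\frac{\varphi^2}2\right|\to0 .
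$$
*If $p>2$, this also holds at the data points, that is, for $t=1$.*

**Remark 3.1.** The proof uses only $R(\nu)=1$ and $m_\varepsilon(f)\ge(1-o(1))\gamma$, with $o(\rho)$ in place of $o(1)$ for the case $t=1$. It therefore covers optimal networks of sufficiently large finite width.

Two further results complement the theorem. The first shows that leakage persists when $T$ is small, and for every $\ell_1$-attack.

**Proposition 3.1.** *Suppose that $T\le1/4$, or that $p=1$ and $\varepsilon<1$. Then $\gamma=(1-T)/\sqrt{k+(1-T)^2}$. In every maximizer all weight vectors are multiples of $\mathbf 1$, so all entries of the gradient are equal.*

The second treats Euclidean attacks of fixed size.

**Proposition 3.2.** *Let $p=2$ and fix $0<\varepsilon<2^{-1/2}$. Every maximizer satisfies $\sup_x\frac1k\|\nabla f(x)\|_1\le C_\varepsilon k^{-1/4}\gamma$. In contrast, for every $i$, the mean of $\partial_if$ over the segment $[-e_i,e_i]$ is at least $\gamma$.*

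**Connection to Faithful Saliency Maps.** For a symmetric maximizer, all entries of $\nabla f(e_i)$ other than the signal entry are equal. For $p>2$, parts (iii) and (iv) then give
$$
\Big\|\gamma^{-1}\nabla f(\pm e_i)-\tfrac{\varphi^2}2e_i\Big\|_\infty\to0 .
$$
The saliency map isolates the correct feature, although a typical neuron responds to almost every feature. For $\ell_\infty$-attacks we obtain three regimes.

| Budget | Neurons | Saliency map |
|---|---|---|
| $\varepsilon\le1/(4k)$ | average all features | leaks completely |
| $1/k\ll\varepsilon\ll1/\sqrt k$ | dense and two-valued | asymptotically faithful |
| $1/3\le\varepsilon<1/2$ | pure | exactly faithful |

**Limitations and Extensions.**

*Remaining Cases.* For $1<p\le2$ we do not determine the signal entry exactly at the data points. For fixed budgets and $1<p<\infty$ we refute the conjecture but do not identify the maximizer. We also do not know the smallest $\ell_\infty$-budget at which the maximizer is pure.

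*Noisy Inputs.* Independent noise, uniform on $[-\eta,\eta]$ in each coordinate, turns the $\ell_\infty$-problem into (1) with budget $\varepsilon+\eta$. Theorem 1 then applies unchanged.

*Training Dynamics.* Our results concern global optima. A particular algorithm may converge elsewhere.

## 4 Related Work

**Robustness and Interpretability.** The closest work is that of Shah et al. (2021), who solve the problem without attacks and pose the conjecture. Chalasani et al. (2020) prove sparsity of attributions for one-layer models. Lunk et al. (2026) derive an average dual-norm gradient penalty for two-layer networks in fixed dimension. Their result does not identify the neurons, or the coordinates on which the gradient concentrates.

**Purification and Superposition.** Frei et al. (2023) and Li et al. (2024) show that natural training finds non-robust networks on clustered data, and the latter obtain robustness by assigning neurons to individual features. Allen-Zhu and Li (2021) prove purification along a training trajectory in a sparse coding model. Elhage et al. (2022) and Elimadi (2026) study the relation between robustness and superposition experimentally. Neurons that read random sets of features appear in Hänni et al. (2024). Ardeshir et al. (2023) show, for parity, that an average of many ridge functions can be cheaper than the evident representation.

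**Theoretical Foundations.** The total variation form of adversarial training is due to Bungert et al. (2023), and its Gamma-limit to Bungert and Stinson (2024). Selection by higher-order Gamma-limits goes back to Anzellotti and Baldo (1993). Dual certificates for margins are used by Chizat and Bach (2020), Shah et al. (2021) and Morwani et al. (2024). We also borrow the Fourier representation of Barron (1993) and the method of quadratic majorants from moment problems (Scarf, 1958).

## 5 Sketch of Proof

All upper bounds on $\gamma$ come from random attacks. Let $K$ be the union of the closed $\ell_p$-balls of radius $\varepsilon$ around $e_1,\dots,e_k$. For a random vector $X$, define
$$
C_X(w,b)=\mathbb E\big[\sigma(w\cdot X+b)-\sigma(-w\cdot X+b)\big].
$$
If $X$ takes values in $K$, then
$$
2m_\varepsilon(f_\nu)\le\mathbb E[f_\nu(X)-f_\nu(-X)]=\int C_X\,d\nu.\tag{2}
$$
We also use the identity
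$$
\sigma(u+b)-\sigma(-u+b)=\begin{cases}S_{|b|}(u),&b\le0,\\2u-S_{|b|}(u),&b>0.\end{cases}\tag{3}
$$
Theorem 1 is proved in Appendices C and D by matching such attacks with explicit networks. Here we reduce Theorem 2 to three propositions, which are proved in Appendix B. Its hypotheses are in force for the rest of this section.

Let $a=d\nu/d|\nu|\in\{\pm1\}$. Attach to each neuron the rescaled parameters
$$
\theta=\sqrt k|b|,\qquad v=\begin{cases}a\sqrt k\,w,&b\le0,\\-a\sqrt k\,w,&b>0.\end{cases}
$$
They are *admissible*, meaning that $\theta\ge0$ and $\|v\|_2^2\le k$. For every centered $X$ with values in $K$, (2) and (3) give
$$
2\sqrt k\,\gamma\le\int\mathbb E\,S_\theta(v\cdot X)\,d|\nu|.\tag{4}
$$

Let $I\in[k]$, $\xi\in\{0,1\}$ and $z\in\{\pm1\}^k$ be uniform and independent. We use the centered attacks
$$
X^0=e_I-\frac{2\xi}k\mathbf 1,\qquad X^1=X^0+\frac{\rho'}{\sqrt k}z,\qquad\rho'=\rho-\frac2{\sqrt k}.
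$$
Once $T\ge2$, we have $X^0\in K$. The attack $X^1$ is used only for $p>2$. In that case $T=\rho\sqrt k$, so $\rho'/\rho\to1$. Moreover $X^1\in K$, because $\|X^1-e_I\|_\infty\le\varepsilon k^{-1/p}$. The first-order functional is
$$
F_k(v,\theta)=\frac{\lambda-\mathbb E\,S_\theta(v\cdot X^1)}\rho .
$$

The liminf inequality shows that a neuron pays extra for weights on the wrong side of the kink at $-\theta$.

**Proposition 5.1.** *Let $p>2$. There is $\kappa'>0$ such that, uniformly over admissible $(v,\theta)$,*
$$
F_k(v,\theta)\ge\kappa+\kappa'\,\mathbb P(v_I\le-\theta)-o(1).
$$

The limsup inequality comes from a recovery sequence that attains this bound.

**Proposition 5.2.** *We have $2\sqrt k\,\gamma\ge\lambda-o(1)$. If $p>2$, then $2\sqrt k\,\gamma\ge\lambda-\kappa\rho-o(\rho)$.*

For the compactness statement, put $d(v,\theta)=|\theta-\beta|+W_2(v_I,G)$.

**Proposition 5.3.** *Every admissible pair satisfies $\mathbb E\,S_\theta(v\cdot X^0)\le\lambda$. Along any sequence for which this expectation tends to $\lambda$, we have $d(v,\theta)\to0$.*

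**Proof of Theorem 2.** The measure $|\nu|$ is a probability measure. By (4) and Propositions 5.2 and 5.3,
$$
\lambda-o(1)\le2\sqrt k\,\gamma\le\int\mathbb E\,S_\theta(v\cdot X^0)\,d|\nu|\le\lambda .
$$
The integrand is at most $\lambda$, so it tends to $\lambda$ uniformly on sets of $|\nu|$-measure $1-o(1)$. By Proposition 5.3, $d(v,\theta)\to0$ uniformly on these sets. This proves (ii) and the first part of (i).

If $p>2$, then (4) and Propositions 5.1 and 5.2 give
$$
\kappa+\kappa'\int\mathbb P(v_I\le-\theta)\,d|\nu|-o(1)\le\int F_k\,d|\nu|\le\frac{\lambda-2\sqrt k\,\gamma}\rho\le\kappa+o(1).
$$
This completes (i) and shows that
$$
\int\mathbb P(v_I\le-\theta)\,d|\nu|\to0.\tag{5}
$$

For (iii), let $u\in[-1,1]^k$ and let $\zeta$ be an independent uniform sign. The attack $X=X^0+\zeta u/(2k)$ is centered, and it lies in $K$ once $T\ge5/2$. Put $m=v\cdot u/k\in[-1,1]$. The soft threshold is 1-Lipschitz in both variables, and $|\mathbb Ev_I|\le d(v,\theta)$. Hence $\mathbb ES_\theta(v\cdot X)$ is within $3d(v,\theta)$ of
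$$
\mathbb E\,S_\beta(G+\zeta m/2)=\lambda-(1-q)|m|/4 .
$$
It is also at most $3/2$ for every neuron, so the exceptional neurons contribute $o(1)$. Now (4) and (i) yield
$$
\sup_{u\in[-1,1]^k}\int\frac{|v\cdot u|}k\,d|\nu|\to0.\tag{6}
$$
Since $\|\nabla f(x)\|_1\le k^{-1/2}\sup_u\int|v\cdot u|\,d|\nu|$, part (iii) follows.

For (iv), give the pair (neuron, $i$) the product of $|\nu|$ and the uniform law. Under this law $v_i$ has second moment at most one, so events of vanishing probability contribute $o(1)$ below. Differentiating (3) gives, apart from ties $t|v_i|=\theta$,
$$
\sqrt k\,\big(\partial_if(te_i)+\partial_if(-te_i)\big)=\int v_i\big(\mathbb 1_{t|v_i|>\theta}-2\cdot\mathbb 1_{b>0}\big)\,d|\nu| .
$$
With probability tending to one, either $v_i$ is close to $\alpha$ and $t|v_i|>\theta$, or $v_i$ is close to $-\beta$ and $t|v_i|<\theta$. For $\beta/\alpha=\tau<t<1$ this follows from (ii). For $t=1$ it follows from (ii) and (5). In particular, ties are negligible.

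We may thus replace $v_i\mathbb 1_{t|v_i|>\theta}$ by $\alpha(v_i+\beta)/(\alpha+\beta)$, with an error tending to zero in mean. As $\alpha\beta=1$, the right-hand side becomes
$$
\frac1{\alpha+\beta}+\int v_i\Big(\frac\alpha{\alpha+\beta}-2\cdot\mathbb 1_{b>0}\Big)\,d|\nu| .
$$
The average over $i$ of the absolute value of the last integral is at most twice the supremum in (6). Dividing by $2\sqrt k\,\gamma\to\lambda$ and using $\lambda(\alpha+\beta)=2/\varphi^2$ proves (iv). ∎

**Remark 5.1.** The first-order term is needed for $t=1$. Let $W$ have independent entries distributed as $G$, and normalize $x\mapsto\mathbb ES_\theta(W\cdot x)$ to cost one. Its margin is $(1-o(1))\gamma$ whenever $\theta\to\beta$. Its gradient at $e_i$ is a positive multiple of $e_i$ if $\beta<\theta<\alpha$, but it is zero if $\theta<\beta$.

## 6 Conclusion

We settled the conjecture of Shah et al. for large $k$. Pure networks are polynomially suboptimal under every $\ell_p$-attack with $p<\infty$, and exactly optimal under strong $\ell_\infty$-attacks. Much weaker attacks already remove feature leakage while the neurons remain dense. A faithful saliency map is therefore not evidence that individual neurons are interpretable. The gradient at the data points under Euclidean attacks remains to be determined.

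## References

- Z. Allen-Zhu and Y. Li. Feature purification: How adversarial training performs robust deep learning. FOCS, 2021.
- G. Anzellotti and S. Baldo. Asymptotic development by Γ-convergence. *Appl. Math. Optim.*, 1993.
- N. Ardeshir, D. Hsu and C. Sanford. Intrinsic dimensionality and generalization properties of the R-norm inductive bias. COLT, 2023.
- K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 1986.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- L. Bungert, N. García Trillos and R. Murray. The geometry of adversarial training in binary classification. *Inf. Inference*, 2023.
- L. Bungert and K. Stinson. Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning. *Calc. Var. PDE*, 2024.
- P. Chalasani et al. Concise explanations of neural networks using adversarial training. ICML, 2020.
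- L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
- N. Elhage et al. Toy models of superposition. 2022.
- A. Elimadi. Why does robustness reduce superposition? arXiv:2608.22155, 2026.
- S. Frei, G. Vardi, P. Bartlett and N. Srebro. The double-edged sword of implicit bias. NeurIPS, 2023.
- L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.
- K. Hänni, J. Mendel, D. Vaintrob and L. Chan. Mathematical models of computation in superposition. 2024.
- B. Li, Z. Pan, K. Lyu and J. Li. Feature averaging: An implicit bias of gradient descent leading to non-robustness in neural networks. arXiv:2410.10322, 2024.
- Y. Lunk, A. Y. Krasnopolsky, D. Garreau and L. Bungert. Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666, 2026.
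- D. Morwani et al. Feature emergence via margin maximization. ICLR, 2024.
- H. Scarf. A min-max solution of an inventory problem. 1958.
- H. Shah, P. Jain and P. Netrapalli. Do input gradients highlight discriminative features? NeurIPS, 2021; arXiv:2102.12781.
- D. Tsipras et al. Robustness may be at odds with accuracy. ICLR, 2019.

## Supplementary Material

Besides the minimax theorem, we use two published results.

**Cube slicing** (Ball, 1986). Let $z$ be uniform on a centered, axis-parallel cube of side length $L$, and let $w\ne0$. The density of $w\cdot z$, which is even and unimodal, is at most $\sqrt2/(L\|w\|_2)$.

**Mean central limit theorem** (Goldstein, 2010). If the $Y_j$ are independent and centered with total variance $s^2>0$, then $W_1(\sum_jY_j,\,sN)\le s^{-2}\sum_j\mathbb E|Y_j|^3$.

### A A Moment Inequality

Let $\theta_1=1/(4\lambda)$, which exceeds $\beta$. For $0\le\theta\le\theta_1$, put $\tau_\theta=1-2\sqrt{\lambda\theta}\in[0,1]$ and
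$$
P_\theta(u)=\tfrac\lambda2(u+\theta)^2+\tau_\theta(u+\theta).
$$
For $\theta>\theta_1$, put $P_\theta=P_{\theta_1}$. Define $D_\theta=P_\theta-S_\theta$ and $\psi(\theta)=P_\theta(0)$. For $s\in[0,1]$, let $\ell_s(t)=st+\sigma(-t)\ge0$.

**Lemma A.1.** *We have $D_\theta\ge0$, and every centered $U$ with finite variance satisfies*
$$
\mathbb ES_\theta(U)=\tfrac\lambda2\mathbb EU^2+\psi(\theta)-\mathbb ED_\theta(U).\tag{7}
$$
*Moreover $\psi\le\lambda/2$, and $\psi(\theta)\to\lambda/2$ only if $\theta\to\beta$. For $\theta\le\theta_1$ and $\alpha_\theta=2\sqrt{\theta/\lambda}-\theta$,*
$$
D_\theta(u)=\begin{cases}\frac\lambda2(u+\theta)^2+\ell_{\tau_\theta}(u+\theta),&u\le\theta,\\[2pt]\frac\lambda2(u-\alpha_\theta)^2,&u\ge\theta.\end{cases}\tag{8}
$$
*Finally, $\alpha_\beta=\alpha$ and $\tau_\beta=\tau$.*

*Proof.* We have $S_\theta(u)=-\sigma(-u-\theta)$ for $u\le\theta$, and $S_\theta(u)=u-\theta$ for $u\ge\theta$. Completing the square gives (8), and hence $D_\theta\ge0$ for $\theta\le\theta_1$. The parabola $P_{\theta_1}$ lies above both $0$ and $u-\theta_1$. So for $\theta>\theta_1$ we have $S_\theta(u)\le\sigma(u-\theta_1)\le P_{\theta_1}(u)$. Identity (7) follows from $\mathbb EU=0$.

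With $y=\sqrt{\lambda\theta}\in[0,1/2]$, we have $\lambda\psi=y^2-2y^3+y^4/2$. Its derivative in $y$ is $2y(1-3y+y^2)$, so the unique maximum is at $y=\varphi^{-2}$, which means $\theta=\beta$. Beyond $\theta_1$ the function $\psi$ is constant. The values of $\alpha_\beta$ and $\tau_\beta$ follow from $\varphi^3=2\varphi+1=2\varphi^2-1$. Taking $U=G$ and $\theta=\beta$ in (7) gives $\psi(\beta)=\lambda/2$. ∎

### B Proofs of Propositions 5.1 to 5.3

Write $\bar v=\mathbb Ev_I$ and $U_0=v\cdot X^0=v_I-2\xi\bar v$. This variable is centered, and $\mathbb EU_0^2=\|v\|_2^2/k\le1$.

**Proof of Proposition 5.3.** The upper bound follows from Lemma A.1. If it is asymptotically attained, then $\theta\to\beta$ and $\mathbb ED_\theta(U_0)\to0$.

By (8), the distances of both $v_I$ and $v_I-2\bar v$ from $\{-\beta,\alpha\}$ tend to zero in $L^2$. Thus $2\bar v$ approaches the set $\{0,\pm(\alpha+\beta)\}$. Since $|\bar v|\le1$ and $\alpha+\beta>2$, we get $\bar v\to0$. The only centered law on $\{-\beta,\alpha\}$ is that of $G$, so $W_2(v_I,G)\to0$. ∎

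**Proof of Proposition 5.1.** Put $\kappa'=(J(0)-J(t_0))/2>0$. It suffices to prove the inequality along sequences on which $F_k$ is bounded above.

Write $U=v\cdot X^1=U_0+\rho'Z$, where $Z=v\cdot z/\sqrt k$ is centered, is independent of $U_0$, and has variance at most one. Then $\mathbb ES_\theta(U_0)\ge\lambda-O(\rho)$, so $d(v,\theta)\to0$ by Proposition 5.3. Consequently,
$$
\theta\to\beta,\qquad\mathbb P(U_0<0)\to1-q,\qquad\|v\|_2^2/k\to1,\qquad\|v\|_\infty/\sqrt k\to0 .
$$
The mean central limit theorem gives $W_1(Z,N)\to0$.

By Lemma A.1, $\rho F_k\ge\mathbb ED_\theta(U)-\lambda\rho^2/2$. On the event $\{U_0<0,\ \rho'Z\le\theta\}$, formula (8) gives $D_\theta(U)\ge\ell_{\tau_\theta}(U+\theta)$. By independence and Chebyshev's inequality,
$$
\mathbb E\big[|U+\theta|\,\mathbb 1_{\rho'Z>\theta}\big]=O(\rho^2).
$$
With $B=(U_0+\theta)/\rho'$, we obtain
$$
F_k\ge\frac{\rho'}\rho\,\mathbb E\big[\mathbb 1_{U_0<0}\,\ell_{\tau_\theta}(B+Z)\big]-O(\rho)\ge(1-o(1))\,\mathbb E\big[\mathbb 1_{U_0<0}\,J(B)\big]-o(1).
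$$
The second step uses that $\ell_{\tau_\theta}\ge(1-o(1))\ell_\tau$, that $\ell_\tau$ is 1-Lipschitz, and that $J(t)=\mathbb E\ell_\tau(t+N)$.

Since $t_0>0$, we have $J(B)\ge J(t_0)+2\kappa'\mathbb 1_{B\le0}$. The event $\{B\le0\}$ is contained in $\{U_0<0\}$, and it contains $\{\xi=0,\ v_I\le-\theta\}$. Taking expectations proves the claim. ∎

**Proof of Proposition 5.2.** Let $W$ have independent entries distributed as $G$. Put $\theta=\beta+t_0\rho$ and $f(x)=\frac12\mathbb ES_\theta(W\cdot x)$. This network is symmetric and costs at most $\mathbb E(\|W\|_2^2+\theta^2)^{1/2}\le\sqrt{k+\theta^2}$. Hence
$$
2\sqrt k\,\gamma\ge(1-O(1/k))\inf_{\|\delta\|_p\le\varepsilon}\mathbb ES_\theta(W_1+W\cdot\delta).
$$
Since $\mathbb E|W\cdot\delta|\le\|\delta\|_2\le\rho$, the infimum is $\lambda-O(\rho)$. This proves the first claim.

Now let $p>2$. Then $\|\delta\|_\infty\le\varepsilon=o(\rho)$ and $1/k=o(\rho)$. Put $Y=\sum_{j\ne1}W_j\delta_j$. Dropping $W_1\delta_1$ changes the expectation by at most $\varepsilon$. Use $S_\theta(u)\ge u-\theta$ when $W_1=\alpha$, and $S_\theta(u)\ge-\sigma(-u-\theta)$ when $W_1=-\beta$. This gives
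$$
\mathbb ES_\theta(W_1+Y)\ge\lambda-qt_0\rho-(1-q)\,\mathbb E\sigma(-t_0\rho-Y).
$$
By the mean central limit theorem, replacing $Y$ by a Gaussian of the same variance costs $O(\varepsilon)$. By convexity, raising that variance to $\rho^2$ only increases the last expectation. Since $q=(1-q)\tau$, the right-hand side is at least $\lambda-(1-q)J(t_0)\rho-O(\varepsilon)$, uniformly in $\delta$. ∎

### C The Order of the Robust Margin

We prove Theorem 1(a). Constants may depend on $p$ and $\bar\varepsilon$.

**Upper bounds.** For $X=e_I$ we have $|C_X(w,b)|\le2\|w\|_1/k$. By (2), pure networks of cost one have margin at most $1/k$, and $\gamma\le k^{-1/2}$. This suffices when $\rho\le2$.

If $\rho>2$, then $p>2$ and $L:=\varepsilon k^{-1/p}=\rho/\sqrt k\ge2/k$. Let $z$ be uniform on $[-L/2,L/2]^k$, and take $X=e_I-\mathbf 1/k+z\in K$. For $w\ne0$, put $H(t)=\mathbb E\sigma(t+w\cdot z+b)$. Cube slicing gives $0\le H''\le\sqrt2/(L\|w\|_2)$, so
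$$
|H(t)-H(-t)-2tH'(0)|\le\frac{t^2}{\sqrt2\,L\|w\|_2}.
$$
The numbers $t_i=w_i-\frac1k\sum_jw_j$ sum to zero, and $\sum_it_i^2\le\|w\|_2^2$. Therefore
$$
|C_X(w,b)|=\Big|\frac1k\sum_i\big(H(t_i)-H(-t_i)\big)\Big|\le\frac{\|w\|_2}{kL}=\frac{\|w\|_2}{\rho\sqrt k}.
$$
Since $C_X(0,b)=0$, inequality (2) gives the upper bound.

**An additive robust classifier.** We claim that there are an odd $g\in C_c^\infty(\mathbb R)$ and $s_0\in(0,1)$ such that
$$
0<c_1\le\sum_jg(sx_j)\le C_1\qquad\text{for all }x\in K,\ s\in[s_0,1].\tag{9}
$$

For $p=\infty$, let $g$ vanish on $[0,1/2]$ and be positive on $(1/2,2]$. Choose $s_0$ with $s_0(1-\bar\varepsilon)>1/2$. Then only the signal coordinate contributes to (9).

For $p<\infty$, take $s_0=1/2$ and $g(t)=t^n$ on $[-2,2]$, where $n\ge p$ is an odd integer. Write $x=e_i+\delta$, let $a=|\delta_i|$, and let $a'$ be the $\ell_p$-norm of the other entries of $\delta$. Then $a+a'\le2^{1-1/p}\bar\varepsilon<1$, and
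$$
2^n+1\ge\sum_jx_j^n\ge(1-a)^n-a'^n\ge(1-a-a')^n .
$$
This proves (9).

**Realization by mixed neurons.** Write $g(t)=\int_0^\infty\hat g(u)\sin(ut)\,du$ with $\hat g$ rapidly decreasing. Multiply $g$ by a positive constant so that $\int_0^\infty|\hat g|=1$. Draw $u$ with density $|\hat g|$ and put $\omega=u\operatorname{sign}\hat g(u)$. Then $\mathbb E\sin(\omega t)=g(t)$ and $\mathbb E\omega^2<\infty$.

Let $\eta=\min\{1,1/C_1\}(1+\rho)^{-2}$. Let $W_1,\dots,W_k$ be independent, each a sum of a Poisson$(\eta)$ number of independent copies of $\omega$. The imaginary part of the characteristic function of $W$ is
$$
\mathbb E\sin(W\cdot x)=\exp\Big(-\eta\sum_j\mathbb E(1-\cos\omega x_j)\Big)\,\sin\Big(\eta\sum_jg(x_j)\Big).
$$
Evaluate this at $sx$ with $x\in K$ and $s\in[s_0,1]$. Since $\|x\|_2\le1+\rho$, the first factor is at least $\exp(-\mathbb E\omega^2/2)$. By (9), the second factor is at least $c_1\eta/2$.

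Choose a smooth probability density $\chi$ with compact support in $(s_0,1)$, and put $\Psi(u)=\int\chi(s)\sin(su)\,ds$. The odd function $f(x)=\mathbb E\Psi(W\cdot x)$ then satisfies $m_\varepsilon(f)\ge c\eta$. Since $\Psi$ is a Schwartz function, $\Psi(u)=\int\Psi''(t)\sigma(u-t)\,dt$. So $f$ is a network of cost at most
$$
\int|\Psi''(t)|\,\big(\mathbb E\|W\|_2+|t|\big)\,dt\le C\big(\sqrt{k\eta}+1\big)\le C'\sqrt{k\eta}.
$$
The last step uses $1+\rho\le2\sqrt k$. Thus $\gamma\ge c'\sqrt{\eta/k}$, which is the lower bound. ∎

### D The Exact Maximizer for $\ell_\infty$-Attacks

We prove Theorem 1(b). Constants $C$ are absolute. The displayed network has cost one and the stated margin, so we need a matching attack.

Let $r=(1-\varepsilon)/\varepsilon\in(1,2]$. Draw $I$ uniformly. Then draw a uniform subset $A'$ of $[k]\setminus\{I\}$, of size $2$ with probability $r-1$ and of size $1$ otherwise. Let $z$ be uniform on $[-\varepsilon,\varepsilon]^k$. Set
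$$
X_I=1-\varepsilon,\qquad X_j=-\varepsilon\quad(j\in A'),\qquad X_j=z_j\quad(j\notin A:=A'\cup\{I\}).
$$
Then $X\in K$. It is centered because $\mathbb P(j\in A')=r/k$. By (3), $|C_X(w,b)|=|\mathbb ES_{|b|}(w\cdot X)|$.

Fix $\theta\ge0$ and a unit vector $w$, ordered so that $u=|w_1|$ is its largest absolute entry. Put $s=\sqrt{1-u^2}$. For $E\subset[k]$, define the odd, 1-Lipschitz function
$$
\Phi_E(t)=\mathbb ES_\theta\Big(t+\sum_{j\notin E}w_jz_j\Big).
$$
The first lemma shows that the coordinates in $A$ act almost separately.

**Lemma D.1.** *We have*
$$
\Big|\,k\,\mathbb ES_\theta(w\cdot X)-\sum_l\big[\Phi_{\{l\}}((1-\varepsilon)w_l)-r\,\Phi_{\{l\}}(\varepsilon w_l)\big]\Big|\le\frac{Cs}{\sqrt k}.
$$

*Proof.* Define
$$
\Delta_A=\sup_{x\in[-1,1]^A}\Big|\Phi_A\Big(\sum_{l\in A}w_lx_l\Big)-\sum_{l\in A}\Phi_A(w_lx_l)\Big| .
$$
Fix $l\in A$ and average over $x_j=z_j$ for $j\in A\setminus\{l\}$. Since $\Phi_A$ is odd, this gives $|\Phi_{\{l\}}(w_lx_l)-\Phi_A(w_lx_l)|\le\Delta_A$. Given $I$ and $A'$, the conditional mean of $S_\theta(w\cdot X)$ is therefore within $4\Delta_A$ of $\sum_{l\in A}\Phi_{\{l\}}(w_lX_l)$. The expectation of this sum is $1/k$ times the sum in the lemma.

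It remains to show $\mathbb E\Delta_A\le Csk^{-3/2}$. This is trivial if $s=0$, so let $s>0$. Call $l$ *heavy* if $l=1$ or $|w_l|>s/4$. There are at most $16$ heavy indices. Any two distinct indices lie in $A$ with probability at most $12/k^2$, and $\sum_{j\ne1}|w_j|\le s\sqrt k$.

Suppose that $A$ contains a heavy index $l$, taken to be $1$ if possible. Lipschitz continuity gives $\Delta_A\le2\sum_{j\in A\setminus\{l\}}|w_j|$, and this sum omits the index $1$. Summing over the pairs $(l,j)$, this case contributes at most $Csk^{-3/2}$.

Suppose that $A$ contains no heavy index. The weights outside $A\cup\{1\}$ then have squared norm at least $13s^2/16$. Sort the weights outside $A$ by absolute value and assign them alternately to two groups. Each group has norm at least $s/2$.

By cube slicing, the density $P$ of $\sum_{j\notin A}w_jz_j$ is a convolution of two unimodal densities bounded by $C/s$. It is therefore $C/s^2$-Lipschitz. Since $\Phi_A''(t)=P(\theta-t)-P(\theta+t)$, we get $|\Phi_A''(t)|\le C|t|/s^2$. Integrating twice,
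$$
|\Phi_A(t+t')-\Phi_A(t)-\Phi_A(t')|\le Cs^{-2}|t||t'|(|t|+|t'|).
$$
As $|A|\le3$, this yields $\Delta_A\le Cs^{-2}\sum_{l\ne j\in A}w_l^2|w_j|$. This case also contributes at most $Csk^{-3/2}$. ∎

Let $h$ be the odd function that interpolates $h(0)=0$, $h(\varepsilon)=1$ and $h(1-\varepsilon)=0$ linearly, and vanishes beyond $1-\varepsilon$. Comparing values at the kinks shows that
$$
\sigma(1-\varepsilon-t)-\sigma(-1+\varepsilon-t)-r\big[\sigma(\varepsilon-t)-\sigma(-\varepsilon-t)\big]=(1-2\varepsilon)h(t).
$$
Put $Z_l=\sum_{j\ne l}w_jz_j$. The $l$-th bracket in Lemma D.1 thus equals $\pm(1-2\varepsilon)M_l$, where
$$
M_l=|w_l|\;\mathbb E\,h\Big(\frac{\theta-Z_l}{|w_l|}\Big),
$$
and $M_l=0$ if $w_l=0$. Since $Z_l$ is symmetric and unimodal, $M_l\ge0$.

**Lemma D.2.** *With $Q=\sqrt{(1+\theta^2)/(1+\varepsilon^2)}$, we have $\sum_lM_l\le Q-s/100$. If $s=0$, equality holds only for $\theta=\varepsilon$.*

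*Proof.* Since $1-\varepsilon\le2\varepsilon$, we have $h(t)\le\sigma(1-|t-\varepsilon|/\varepsilon)$. The right-hand side is a tent of height $1$ and area $\varepsilon$. So $M_l\le\varepsilon w_l^2P_l$ whenever the density of $Z_l$ is at most $P_l$.

Suppose first that $s\ge4/5$. Cube slicing allows $P_l=1/(\sqrt2\,\varepsilon s)$ for every $l$. Hence $\sum_lM_l\le1/(\sqrt2\,s)<0.884$, while $Q\ge2/\sqrt5>0.894$.

Now let $s<4/5$, so that $u>3/5$ and $x:=s/u<4/3$. For $l\ne1$, the summand $w_1z_1$ in $Z_l$ allows $P_l=1/(2\varepsilon u)$. Hence $\sum_{l\ne1}M_l\le sx/2$.

We bound $M_1$ in two ways. If $s>0$, the density of $(\theta-Z_1)/u$ is at most $1/(\sqrt2\,\varepsilon x)$. Under this constraint, the mean of the tent is largest for the uniform law on the interval of length $\sqrt2\,\varepsilon x<2\varepsilon$ centered at $\varepsilon$. This gives $M_1\le u-s/\sqrt8$, which also holds for $s=0$. Next, $h'\le1/\varepsilon$ and $\mathbb Eh(-Z_1/u)=0$, so $M_1\le\theta/\varepsilon$.

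Let $\mu=\varepsilon^2/(1+\varepsilon^2)\le1/5$. The Cauchy–Schwarz inequality gives $Q\ge1-\mu+\mu\theta/\varepsilon$, with equality only for $\theta=\varepsilon$. Combining the two bounds on $M_1$ with weights $1-\mu$ and $\mu$, we obtain
$$
Q-\sum_lM_l\ge\frac45\Big(1-u+\frac s{\sqrt8}\Big)-\frac{sx}2\ge s\,\frac{\sqrt2-x}5\ge\frac s{100}.
$$
The second step uses $1-u=sxu/(1+u)\ge3sx/8$. ∎

**Proof of Theorem 1(b).** Let $k\ge C(1-2\varepsilon)^{-2}$ with $C$ large. By homogeneity, the two lemmas show that
$$
|C_X(w,b)|\le\frac{1-2\varepsilon}{k\sqrt{1+\varepsilon^2}}\qquad\text{whenever }\|w\|_2^2+b^2=1 .
$$
Equality requires that $w$ has one nonzero entry and $|b|=\varepsilon\|w\|_2$. By (2), the stated margin is optimal.

Every maximizer attains equality in (2). It is thus supported on these neurons, with the sign of $C_X$, and has the form
$$
f(x)=\sum_l\big[a_l\sigma(x_l-\varepsilon)-a_l'\sigma(-x_l-\varepsilon)+c_l\sigma(\varepsilon-x_l)-c_l'\sigma(x_l+\varepsilon)\big].
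$$
The coefficients are nonnegative and sum to $(1+\varepsilon^2)^{-1/2}$.

Equality also forces $f(X)=\gamma$ almost surely. On the event $l\notin A$, the coordinate $X_l$ is uniform on $(-\varepsilon,\varepsilon)$, where $\partial_lf=-c_l-c_l'$. Hence $c_l=c_l'=0$. The margin constraints at $\pm(1-\varepsilon)e_l$ now give $a_l,a_l'\ge1/(2k\sqrt{1+\varepsilon^2})$, and the total mass forces equality. ∎

### E Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** Put $a=1-T$. On $K$ we have $\mathbf 1\cdot x\ge a$. The network
$$
\frac{\sigma(a+\mathbf 1\cdot x)-\sigma(a-\mathbf 1\cdot x)}{2\sqrt{k+a^2}}
$$
therefore has cost one and margin $a/\sqrt{k+a^2}$.

For the converse, take $X=ae_I$ if $p=1$, and $X=e_I-T\mathbf 1/k$ otherwise. For a unit vector $(w,b)$, put
$$
x=|\mathbb E\,w\cdot X|,\qquad y=\big(\mathbb E(w\cdot X)^2\big)^{1/2}\ge x,\qquad M=\frac k{2a^2}\ge1 .
$$
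In the first case $\|w\|_2^2=ky^2/a^2$. In the second case $\|w\|_2^2=k(y^2-x^2+x^2/a^2)$ and $2a^2\ge1$. In both cases $M(x^2+y^2)+b^2\le1$.

If $b\le0$, then (3) gives $|C_X|\le y\le M^{-1/2}<2/\sqrt{2M+1}$. If $b>0$, it gives $|C_X|\le x+z$ with $z=\min\{b,y\}$. Since $y\ge\max\{x,z\}$, the Cauchy–Schwarz inequality yields
$$
(M+\tfrac12)(x+z)\le Mx+My+z\le\sqrt{2M+1}.
$$
Thus $|C_X|\le2/\sqrt{2M+1}=2a/\sqrt{k+a^2}$. Equality requires $x=y$, which means that $w$ is a multiple of $\mathbf 1$. Both claims follow from (2). ∎

**Proof of Proposition 3.2.** The last claim is the inequality $f(e_i)-f(-e_i)\ge2\gamma$. For the first claim we may assume that $k$ is large. Constants may depend on $\varepsilon$, and Theorem 1(a) gives $\gamma\ge c/\sqrt k$.

Passing to odd parts shows that $2\gamma=\max_{R(\nu)\le1}\min_{x\in K}[f_\nu(x)-f_\nu(-x)]$. By the minimax theorem, there is a random $X=e_I+\delta$ with $\|\delta\|_2\le\varepsilon$ and
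$$
|C_X(w,b)|\le2\gamma\sqrt{\|w\|_2^2+b^2}\qquad\text{for all }(w,b).
$$
Applying a uniform random permutation, we may assume that the law of $(I,\delta)$ is permutation invariant.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Put $\eta=k^{-1/4}$ and
$$
X'=\Pi\big((1-\eta)X+\eta e_I\big)=e_I-\mathbf 1/k+(1-\eta)\Pi\delta .
$$
By symmetry $X'$ is centered, and its covariance is a multiple of $\Pi$ with trace at most $4$. For $\|w\|_2\le1$ and any $b'$, we have
$$
|C_{X'}(w,b')|\le2\gamma\sqrt{1+b'^2}+\frac{2\eta}{\sqrt k},\qquad|C_{X'}(w,b')|\le\frac1{(k-1)|b'|}.
$$
The first bound compares with $C_X((1-\eta)\Pi w,b')$. The second uses (3) and $|S_\theta(t)|\le t^2/(4\theta)$. For suitable constants $C$ and $C_1$, they combine to
$$
|C_{X'}(w,b')|\le\gamma\big(2+C\eta-\mathbb 1_{\sqrt k|b'|\ge C_1}\big).\tag{10}
$$

Fix $u\in[-1,1]^k$, and let $t$ be independent and uniform on $[-L,L]$, where $L=\varepsilon k^{1/4}-1$. Both points $X'\pm tu/k$ lie in $K$, because $k^{-1/2}+(1-\eta)\varepsilon+Lk^{-1/2}=\varepsilon$. Therefore
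$$
2\gamma\le\mathbb E\big[f(X'+tu/k)-f(-X'+tu/k)\big]=\int\mathbb E_t\,C_{X'}(w,b')\,d\nu,
$$
where $b'=b+t\,w\cdot u/k$. By (10), $\int\mathbb P_t(\sqrt k|b'|\ge C_1)\,d|\nu|\le C\eta$.

Let $m=|w\cdot u|/\sqrt k\le1$. The variable $\sqrt k\,b'$ is uniform on an interval of length $2Lm$, so $m\,\mathbb P_t(\sqrt k|b'|<C_1)\le C_1/L$. Adding the two estimates gives $\int m\,d|\nu|\le Ck^{-1/4}$, uniformly in $u$. Consequently,
$$
\|\nabla f(x)\|_1\le\sup_u\int|w\cdot u|\,d|\nu|\le Ck^{1/4}\le C'k^{3/4}\gamma
$$
for every $x$. ∎
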